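# Spurious Components in Principal Regression for High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In principal regression for covariance matrices, components are retained while their deviation from diagonality (DfD) stays near its ideal value of one. This manuscript determines how many components can attain that value when the matrices have nothing in common. For $n$ matrices of dimension $p$, the number that always exists is shown to lie within two of $\lceil p/(\lfloor n/2\rfloor+1)\rceil$, about twice what the classical successive construction gives. For Hermitian matrices the formula is exact. When $2p/n$ tends to a non-integer $\tau$, the number is eventually $\lceil\tau\rceil$ in the real case as well, both for the worst family and, almost surely, for sample covariance matrices of continuous data. If the data are white noise, then with probability tending to one, exactly $\max(\lceil\tau\rceil-2,0)$ components can in addition satisfy the log-linear regression model without error. These counts are governed by the number of subjects, and they do not fall as each subject contributes more observations.

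## 1 Introduction

This manuscript asks how many components can pass the checks of principal regression when there is no structure to find. Let $\mathbf y_{it}\in\mathbb R^p$, $t=1,\dots,T$, be mean zero observations on subject $i=1,\dots,n$, with covariance matrix $\Sigma_i$. Write $S_i=T^{-1}\sum_t\mathbf y_{it}\mathbf y_{it}^\top$, and let $\mathbf x_i\in\mathbb R^q$ be fixed covariates. Zhao et al. (2021) call $\gamma\in\mathbb R^p$ a component if, for some $\beta\in\mathbb R^q$,
$$\log(\gamma^\top\Sigma_i\gamma)=\mathbf x_i^\top\beta,\qquad i=1,\dots,n.\tag{1}$$
Zhao, Caffo and Luo (2020) extend the method to $p>T$ by shrinking each $S_i$ linearly toward the identity. With $S_i^*$ the shrunken matrices, they assess $k$ orthogonal components $\Gamma=(\gamma_1,\dots,\gamma_k)$ through
$$\mathrm{DfD}(\Gamma)=\prod_{i=1}^n\left\{\frac{\det\mathrm{diag}(\Gamma^\top S_i^*\Gamma)}{\det(\Gamma^\top S_i^*\Gamma)}\right\}^{1/n},\tag{2}$$
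and keep adding components while (2) remains near one.

In neuroimaging, the retained components are read as brain networks shared by the subjects. Common eigenvectors do give $\mathrm{DfD}=1$, and for $k=p$ the converse holds, which is the basis of common principal component analysis (Flury, 1984). For $k<p$, however, (2) sees only a $k\times k$ block of each matrix. With a fine parcellation, $p$ may exceed $n$, and it matters how many components can reach $\mathrm{DfD}=1$ for reasons of dimension alone.

Statistical and numerical work on shared eigenvectors starts from the assumption that they exist, exactly or approximately (Wang et al., 2021; He and Kressner, 2022). For arbitrary matrices, the closest results come from other fields. Knill, Laflamme and Viola (2000) choose vectors one at a time and obtain $\lceil p/(n+1)\rceil$ of them. Taking each new vector to be an eigenvector of the first matrix, compressed to the remaining subspace, improves this to $\lceil p/n\rceil$. Blagojević and Karasev (2012) give a sufficient condition in mod 2 cohomology. The case $k=2$ is a form of the problem of Hopf (1940) on nonsingular symmetric bilinear maps, and of generalized phase retrieval (Wang and Xu, 2019). Its asymptotic answer follows from the work of Davis (1984). We know of no earlier determination of the answer for general $k$. As for Model (1), solvability of random polynomial equations with Gaussian coefficients has been studied by Subag (2023) and Montanari and Subag (2023). Here the coefficients are Wishart and the unknown is a set of $k$ orthogonal vectors.

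There are three main contributions.

1. For all $n$ and $p$, the number of components that always attains $\mathrm{DfD}=1$ is determined to within two. It is determined exactly in infinitely many real cases and in all Hermitian cases.
2. For every fixed $k\ge2$, the dimension that forces $k$ such components is shown to be $\{1+o(1)\}(k-1)n/2$.
3. Under white noise, the dimension at which $k$ such components also satisfy the regression model exactly is shown to be $\{1+o(1)\}(k+1)n/2$.

Section 2 formulates the problem and gives finite sample results. Section 3 derives the two thresholds. Section 4 evaluates the bounds for several study designs, and Section 5 discusses their scope. All proofs are in the supplementary materials.

## 2 Method

Call $\Gamma\in\mathbb R^{p\times k}$ a *frame* if $\Gamma^\top\Gamma=I$. For symmetric matrices $A=(A_1,\dots,A_n)$, define
$$K(A)=\max\{k:\text{some frame }\Gamma\in\mathbb R^{p\times k}\text{ makes every }\Gamma^\top A_i\Gamma\text{ diagonal}\},$$
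and let $K^*(n,p)=\min_AK(A)$. This minimum is nondecreasing in $p$ and nonincreasing in $n$.

Replacing $A_i$ by $a_iI+b_iA_i$ with $b_i\neq0$ leaves $K$ unchanged. Hence the minimum is the same over positive definite families, and shrinkage has no effect on $K$. Criterion (2) does not depend on the lengths of the $\gamma_a$. By Hadamard's inequality, $K(S)$ is therefore the largest number of orthogonal components with $\mathrm{DfD}=1$.

**Theorem 1.** *Let $r=\lfloor n/2\rfloor+1$.*

*(i) For all $n$ and $p$,*
$$\left\lceil\frac pr\right\rceil-2\;\le\;2\left\lfloor\frac{p-1}{2r}\right\rfloor\;\le\;K^*(n,p)\;\le\;\left\lceil\frac pr\right\rceil .$$

*(ii) If $n$ is even, then $K^*(n,p)\ge2\lfloor p/(n+2)\rfloor$. If, in addition, $n+2$ divides $p$ or is a power of two, then $K^*(n,p)=\lceil p/r\rceil$.*

*(iii) For Hermitian matrices and complex frames, the corresponding minimum equals $\lceil p/r\rceil$ for all $n$ and $p$.*

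The lower bounds rest on the following form of Dyson's constant term identity.

**Lemma 1.** *Let $\Delta(e)=\prod_{1\le a<b\le k}(e_a-e_b)$, and let $r\ge1$ be an integer.*

*(i) The coefficient of $\prod_ae_a^{r(k-1)}$ in $\Delta^{2r}$ is $\pm(rk)!/(r!)^k$.*

*(ii) The coefficient of $\prod_ae_a^{(r-1)(k-1)+a-1}$ in $\Delta^{2r-1}$ is $\pm(rk)!/\{k!(r!)^k\}$. It is odd when $r$ is a power of two.*

In the successive construction, the last vector must satisfy all of its orthogonality constraints unaided. Theorem 1 says that the two vectors in each pair can share their constraints equally, which gains a factor of two. The proof expresses the constraints as a section of a vector bundle, and the balanced monomials of Lemma 1 force the section to vanish somewhere. For real vectors this argument works only modulo two. The bound for general $n$ comes from finding the components in pairs, as real and imaginary parts of complex vectors.

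Theorem 1 also applies when some structure is real. If there are $k_0$ orthonormal common eigenvectors, applying it to their orthogonal complement gives $K(A)\ge k_0+K^*(n,p-k_0)$. Part (iii) covers spectral density matrices, and replaces the bound of Knill, Laflamme and Viola (2000) by the optimal one.

The real and complex answers do sometimes differ. The identity $u^\top A_iu-v^\top A_iv=(u+v)^\top A_i(u-v)$ shows that $K(A)=1$ exactly when $\|u\|^2$ and the values $u^\top A_iu$ determine $u$ up to sign. Xu (2018) found six projections in $\mathbb R^4$ whose quadratic forms determine $u$ up to sign. Taking their sum as the inner product gives $K^*(5,4)=1$, whereas $\lceil p/r\rceil=2$.

Next, consider the regression model together with the DfD. Let $K_{\rm fit}$ be the largest $k$ for which some frame $\Gamma$ and some $\beta_1,\dots,\beta_k\in\mathbb R^q$ satisfy
$$\Gamma^\top S_i\Gamma=\mathrm{diag}\{\exp(\mathbf x_i^\top\beta_1),\dots,\exp(\mathbf x_i^\top\beta_k)\},\qquad i=1,\dots,n,\tag{3}$$
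with $K_{\rm fit}=0$ if there is none. Such components have $\mathrm{DfD}=1$ and fit the sample version of (1) with no residual. A dimension count bounds both quantities from above.

**Theorem 2.** *Suppose the data have a joint Lebesgue density and $T\ge k$.*

*(i) If $p-1<(n+1)(k-1)/2$, then $K(S)<k$ almost surely.*

*(ii) If $p+q<(n+1)(k+1)/2$, then $K_{\rm fit}<k$ almost surely.*

## 3 Asymptotic Properties

This section shows that both counts in Theorem 2 are asymptotically sharp. Let $n\to\infty$ with $q$ fixed, and consider the following assumptions.

**Assumption B1.** $2p/n\to\tau$, where $\tau\in(0,\infty)$ is not an integer.

**Assumption B2.** The data have a joint Lebesgue density, and $T\to\infty$.

**Assumption B3.** The $\mathbf y_{it}$ are independent $N(0,I)$ vectors.

Assumptions B1 and B2 imply $p/(nT)\to0$ and leave $p/T$ unrestricted. They are thus compatible with the growth conditions of Zhao, Caffo and Luo (2020). Assumption B2 requires neither normality nor independence. Under B3, the covariates have no effect.

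**Proposition 1.**

*(i) Under B1, $K^*(n,p)=\lceil\tau\rceil$ for all large $n$.*

*(ii) Under B1 and B2, $K(S)=\lceil\tau\rceil$ almost surely for all large $n$.*

*(iii) Under B1–B3, $\mathbb P\{K_{\rm fit}=\max(\lceil\tau\rceil-2,0)\}\to1$.*

Two existence results are needed to prove Proposition 1. The first is deterministic, and closes the gap in Theorem 1(i) in the limit.

**Theorem 3.** *For every $k\ge1$ and $\epsilon>0$, there is an $n_0$ such that $K^*(n,p)\ge k$ whenever $n\ge n_0$ and $p\ge(1+\epsilon)(k-1)n/2$.*

The difficulty is that the coefficients in Lemma 1 are usually even, so mod 2 cohomology cannot see them. The proof uses Brown–Peterson cohomology, as Astey (1980) and Davis (1984) did for two projective spaces. After a small increase in $n$, all terms of the obstruction vanish except Dyson's. That term carries a bounded power of two and can still be detected.

The second result shows that noise can be projected onto any prescribed list of matrices near the identity.

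**Theorem 4.** *For every $k\ge1$ and $\epsilon,\delta>0$, there are $\eta>0$, $T_0$ and $n_0$ with the following property. Suppose that B3 holds, $n\ge n_0$, $T\ge T_0$ and $p\ge(1+\epsilon)(k+1)n/2$. Let $B_1,\dots,B_n$ be nonrandom symmetric $k\times k$ matrices with $T\|B_i-I\|_F^2\le\eta$. Then, with probability at least $1-\delta$, some frame $\Gamma$ satisfies $\Gamma^\top S_i\Gamma=B_i$ for all $i$.*

For bounded covariates, (3) can therefore be solved with coefficients chosen in advance, up to a small multiple of $T^{-1/2}$. In a balanced design, the standard error that treats $\gamma$ as known is of order $(nT)^{-1/2}$. Pure noise thus admits exact fits whose nominal $z$-statistics are of order $\sqrt n$, with either sign.

Theorem 4 also has a population consequence. Let $\Sigma_i=(I+W_i)/2$, where the $W_i$ are independent Wishart matrices with mean $I$ and $T_0$ degrees of freedom, unrelated to the bounded covariates. Take $k=1$, $p\ge(1+\epsilon)n$ and $B_i=2\exp(\mathbf x_i^\top\beta)-1$. Each $\beta$ in a fixed ball around zero then satisfies Model (1) exactly, for some $\gamma$, with probability at least $1-\delta$. By Fubini's theorem, the expected fraction of the ball that fits is at least $1-\delta$. So Model (1) alone does not identify $\beta$ in this range, even when the $\Sigma_i$ are known. A further restriction is needed, such as the eigenvector assumption of Zhao, Caffo and Luo (2020).

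## 4 Numerical Illustration

Table 1 evaluates the finite sample bounds; no simulation is involved. The first four rows use simulation sizes from Zhao, Caffo and Luo (2020), and the fifth uses the size of their Alzheimer's disease study. The last two represent a finer parcellation. The lower bounds use Theorem 1(ii) and monotonicity. For example, $K^*(50,100)\ge K^*(62,100)=\lceil100/32\rceil=4$.

**Table 1.** Bounds on $K(S)$. The upper bound holds almost surely for continuous data when $T$ exceeds it.

| $n$ | $p$ | Successive bound $\lceil p/n\rceil$ | Lower bound, Theorem 1 | Upper bound, Theorem 2 |
|---|---|---|---|---|
| 50 | 20 | 1 | 1 | 1 |
| 50 | 50 | 1 | 2 | 2 |
| 50 | 100 | 2 | 4 | 4 |
| 100 | 100 | 1 | 2 | 2 |
| 194 | 75 | 1 | 1 | 1 |
| 62 | 1000 | 17 | 32 | 32 |
| 98 | 1000 | 11 | 20 | 21 |

In six of the seven designs, $K(S)$ is known before any data are collected. The Alzheimer's disease study lies below the first threshold. With 62 subjects and 1000 regions, every data set has 32 components with $\mathrm{DfD}=1$.

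## 5 Discussion

About $2p/n$ components with a perfect DfD exist in every data set. Under white noise and Assumptions B1 and B2, requiring a perfect regression fit removes only two of them. A good in-sample DfD for so few components is therefore not, by itself, evidence of shared eigenvectors. Evaluating the criterion on subjects who were not used to select $\Gamma$ avoids this particular effect.

These are existence results. They do not assert that the algorithm of Zhao, Caffo and Luo (2020) returns such components, and the proofs give no efficient way to find them. Theorem 4 treats fixed $k$ and small effects, and does not identify the largest effect that can be fitted exactly. The exact real value of $K^*(n,p)$ for every finite $n$ and $p$ is also left open.

# Supplementary Materials

## A Theory and Proof

We repeatedly use the fact that a vector bundle with a nowhere vanishing continuous section has zero top Stiefel–Whitney class and, if oriented, zero Euler class (Milnor and Stasheff, 1974). The same holds for a complex bundle in any complex oriented cohomology theory. Throughout, $A_0=I$.

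### A.1 Proof of Theorem 1 and Lemma 1

Several ingredients have precedents. An and Đoković (2010) use characteristic classes to force zeros in a matrix under unitary similarity. Karasev and Petrov (2012) connect Dyson's identity with theorems of Borsuk–Ulam type. Integer Euler classes on real 2-planes are used to count real lines by Finashin and Kharlamov (2013). The upper bound below is a vector-valued form of the polynomial multiplication example of Hopf (1940).

*Proof of Lemma 1.* Put $\Phi=\prod_{a\ne b}(1-e_a/e_b)$, so that
$$\Delta^{2r}=\pm(e_1\cdots e_k)^{r(k-1)}\Phi^r.\tag{A.1}$$
Dyson's identity states that the constant term of $\Phi^r$ is $(rk)!/(r!)^k$ (see Good, 1970). This is (i).

For (ii), write $\Delta^{2r}=\Delta^{2r-1}\sum_\pi\mathrm{sgn}(\pi)\prod_ae_{\pi(a)}^{k-a}$. Since $\Delta^{2r-1}$ is antisymmetric, each of the $k!$ permutations contributes the coefficient in (ii) to the coefficient in (i). Let $\sigma(j)$ be the binary digit sum of $j$. The exponent of two in $j!$ is $j-\sigma(j)$. If $r$ is a power of two, the exponent of two in the coefficient in (ii) is $\sigma(k)-\sigma(rk)=0$. ∎

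*Proof of Theorem 1.* Put $m=n+1$, so that $m\in\{2r-1,2r\}$. By Lemma 1, $\Delta^m$ in $k$ variables has a nonzero term whose exponents are all at most $r(k-1)$.

*Upper bound.* Let $d=\lceil p/r\rceil$. Identify $\mathbb R^p$ with a subspace of the $rd$-dimensional space of $\mathbb R^d$-valued polynomials of degree less than $r$. Fix distinct real numbers $t_0,\dots,t_n$, and use the inner product $\sum_{i=0}^nf(t_i)^\top g(t_i)$. For $i\ge1$, let $A_i$ represent the form $f(t_i)^\top g(t_i)$ in an orthonormal basis.

Suppose $f_1,\dots,f_k$ form a frame that diagonalizes every $A_i$. For $a\ne b$, the polynomial $f_a^\top f_b$ vanishes at $t_1,\dots,t_n$, and also at $t_0$ by orthogonality. Its degree is at most $2r-2\le n$, so it is identically zero. At a real point where no $f_a$ vanishes, we obtain $k$ nonzero orthogonal vectors in $\mathbb R^d$. Hence $k\le d$. The same argument with $\mathbb C^d$ and $f(t)^*g(t)$ covers the Hermitian case.

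*Real lower bound.* Consider $(\mathbb{CP}^{p-1})^J$, with points $([z_1],\dots,[z_J])$. Its cohomology ring is $\mathbb Z[e_1,\dots,e_J]/(e_1^p,\dots,e_J^p)$, where $e_a$ is the Euler class of the dual tautological bundle $L_a$. For $i=0,\dots,n$, the expressions
$$z_a^\top A_iz_b\quad(a\le b),\qquad z_a^\top A_i\bar z_b\quad(a<b)\tag{A.2}$$
are sections of $L_a\otimes L_b$ and $L_a\otimes\bar L_b$, respectively. The direct sum of these bundles has Euler class
$$\prod_a(2e_a)^m\prod_{a<b}(e_a+e_b)^m(e_a-e_b)^m=2^{mJ}(e_1\cdots e_J)^m\,\Delta(e_1^2,\dots,e_J^2)^m.$$
This has a nonzero term with all exponents at most $m+2r(J-1)$. So the expressions (A.2) have a common zero if $p>m+2r(J-1)$. The condition reads $p\ge2rJ+1$ for odd $n$, and $p\ge2rJ$ for even $n$.

At a common zero, write $z_a=u_a+\sqrt{-1}\,v_a$. The equation $z_a^\top A_iz_a=0$ gives $u_a^\top A_iv_a=0$ and $u_a^\top A_iu_a=v_a^\top A_iv_a$. Taking $i=0$ shows that $u_a$ and $v_a$ are both nonzero. For $a<b$, the two equations in (A.2) give $z_a^\top A_iu_b=z_a^\top A_iv_b=0$. Taking real and imaginary parts, the $2J$ vectors $u_a,v_a$ are pairwise orthogonal for each of $A_0,\dots,A_n$. Thus $K(A)\ge2J$.

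Since $\lceil p/r\rceil=\lfloor(p-1)/r\rfloor+1$, this proves (i). It also proves (ii), apart from the power of two case.

*Powers of two.* Let $n+2=2r$ be a power of two. We apply the criterion of Blagojević and Karasev (2012). On $(\mathbb{RP}^{p-1})^k$, the expressions $\gamma_a^\top A_i\gamma_b$, for $a<b$ and $0\le i\le n$, form a section of a bundle whose top Stiefel–Whitney class is $\Delta^{2r-1}$ in $\mathbb F_2[e_1,\dots,e_k]/(e_1^p,\dots,e_k^p)$. By Lemma 1(ii), this class is nonzero if $p>r(k-1)$, that is, if $k\le\lceil p/r\rceil$.

*Hermitian lower bound.* On $(\mathbb{CP}^{p-1})^k$, the expressions $z_b^*A_iz_a$, for $a<b$ and $0\le i\le n$, form a section of a bundle with Euler class $\Delta^m$. This is nonzero if $p>r(k-1)$, which proves (iii). ∎

### A.2 Proof of Theorem 2

Let $Y_i\in\mathbb R^{T\times p}$ be the data matrix of subject $i$, and let $Y=(Y_1,\dots,Y_n)$. Frames form a manifold of dimension $kp-k(k+1)/2$, and the map $(Y,\Gamma)\mapsto(Y_1\Gamma,\dots,Y_n\Gamma)$ is a submersion.

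(i) Consider the $T\times k$ matrices with orthogonal columns, of which a specified $j$ are nonzero and the rest zero. They form a manifold of codimension $T(k-j)+j(j-1)/2\ge k(k-1)/2$. Hence the pairs $(Y,\Gamma)$ with every $\Gamma^\top S_i\Gamma$ diagonal form a finite union of manifolds of dimension at most
$$nTp+kp-k(k+1)/2-nk(k-1)/2.$$
Under the stated condition this is less than $nTp$. The projection onto $Y$ therefore has Lebesgue measure zero.

(ii) The map $X\mapsto X^\top X$ into the symmetric matrices is a submersion wherever $X$ has full column rank. So the solutions $(Y,\Gamma,\beta_1,\dots,\beta_k)$ of (3) form a manifold of dimension
$$nTp+kp+kq-(n+1)k(k+1)/2.$$
This is again less than $nTp$, and the conclusion follows in the same way. ∎

### A.3 Proof of Theorem 3

Let $BP$ be Brown–Peterson theory at the prime 2. It is complex oriented, odd integers are invertible in its coefficient ring $BP_*$, and its formal group law $F$ is the universal 2-typical one. Write the 2-series as $[2](e)=\sum_{l\ge0}a_le^{l+1}$, where $a_0=2$.

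Let $\xi$ be the complexified tautological line bundle on $\mathbb{RP}^\infty$, with Euler class $e$. The tangent bundle of $\mathbb{RP}^{2j-1}$ is stably $j\xi$. Its fundamental class therefore defines an element $z_j$ of $M=\widetilde{BP}_*(\mathbb{RP}^\infty)$, and $e\cap z_j=z_{j-1}$. Two published results are used.

**(F1)** (Johnson and Wilson, 1985.) The $BP_*$-module $M$ has generators $z_1,z_2,\dots$ and defining relations $\sum_{l<j}a_lz_{j-l}=0$ for $j\ge1$. The iterated Künneth map $M^{\otimes k}\to\widetilde{BP}_*\{(\mathbb{RP}^\infty)^{\wedge k}\}$, with tensor products over $BP_*$, is injective.

**(F2)** (Drinfeld, 1974, Section 4.) Let $R$ classify deformations of a height $k$ formal group over $\overline{\mathbb F}_2$, together with a Drinfeld basis $e_1,\dots,e_k$ of the 2-torsion. Then $R$ is a complete regular local ring, flat over the 2-adic integers. The elements $e_1,\dots,e_k$ form a regular system of parameters and satisfy $[2](e_a)=0$.

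**Lemma A.1.** *For all $k,v\ge1$, there is a $t\ge1$ such that $2^v\,z_t\wedge\dots\wedge z_t\ne0$ in $\widetilde{BP}_*\{(\mathbb{RP}^\infty)^{\wedge k}\}$.*

*Proof.* By Cartier's theorem, the coordinate in (F2) may be chosen so that the group law is 2-typical. This makes $R$ a $BP_*$-algebra. As $R$ is a domain and $e_a\ne0$, we have $\sum_la_le_a^l=0$ in $R$. Consider the local cohomology module
$$\mathcal H=R\big[(e_1\cdots e_k)^{-1}\big]\Big/\sum_aR\big[\textstyle\prod_{b\ne a}e_b^{-1}\big].$$
In $\mathcal H$, the element $\prod_be_b^{-j_b}$ is killed by $e_a^{j_a}$, and hence by $\sum_{l<j_a}a_le_a^l$. So the assignment $z_{j_1}\otimes\dots\otimes z_{j_k}\mapsto\prod_be_b^{-j_b}$ respects the relations in (F1). It defines a $BP_*$-linear map $M^{\otimes k}\to\mathcal H$.

Because $e_1,\dots,e_k$ is a regular sequence, the annihilator of $(e_1\cdots e_k)^{-t}\in\mathcal H$ is $(e_1^t,\dots,e_k^t)$. Flatness gives $2^v\ne0$ in $R$. By Krull's intersection theorem, $2^v$ lies outside this ideal for large $t$. Thus $2^vz_t^{\otimes k}\ne0$, and the injectivity in (F1) completes the proof. ∎

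*Proof of Theorem 3.* The case $k=1$ is trivial, so let $k\ge2$.

*Choice of parameters.* Fix an integer $w\ge1$ with $2^{-w}\le\epsilon/2$. Put $v=k(w+1)$, and take $t$ from Lemma A.1. Define $H$ by $2^{w+H}\le(n+1)/4<2^{w+H+1}$. For large $n$, we have $H\ge2t$. Let $h$ be the least multiple of $2^H$ that is at least $(n+1)/4$. Then
$$2^{2t}\mid h,\qquad\sigma(h)\le w+1,\qquad n+1\le4h\le(1+\epsilon/2)(n+1).$$
Put $N=h(k-1)$ and $s=N+t$. Since $t$ does not depend on $n$, we have $2s\le p$ for large $n$. It is enough to find the frame in $\mathbb R^{2s}$.

*The obstruction.* Pad $A_0,\dots,A_n$ with zeros to obtain $4h$ real bilinear forms, and pair these into $2h$ complex-valued forms. Work on $X=(\mathbb{RP}^{2s-1})^k$, where $\xi_a$ and $e_a$ now denote the pullbacks of $\xi$ and $e$ from factor $a$. Since $\xi_b\cong\bar\xi_b$, each complex-valued form evaluated at $(\gamma_a,\gamma_b)$ is a section of $\xi_a\otimes\bar\xi_b$. The Euler class of this bundle is the formal difference $e_a-_Fe_b$, which is a unit multiple of $e_a-e_b$.

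Suppose that no diagonalizing frame exists. These sections, over all $a<b$, then have no common zero, so
$$\Delta(e)^{2h}=0\quad\text{in }BP^*(X).\tag{A.3}$$

*Reduction to one term.* The bundle $s\xi_a$ has a nowhere vanishing section, so $e_a^s=0$. The bundle $\xi_a\otimes\xi_a$ is trivial, so $[2](e_a)=0$ and $2e_a$ is a multiple of $e_a^2$. Iterating gives $2^te_a^N=0$.

Write $\Phi^h=\sum_\alpha c_\alpha e^\alpha$ as a Laurent polynomial with integer coefficients. By (A.1),
$$\Delta^{2h}=\pm\sum_\alpha c_\alpha\prod_ae_a^{N+\alpha_a}.$$
Each exponent vector $\alpha$ sums to zero, so $\alpha\neq0$ implies $\alpha_a>0$ for some $a$. If $\alpha_a\ge t$, the term vanishes because $e_a^s=0$. Suppose instead that $0<\alpha_a<t$. The formal identity $e_a\partial_a\Phi^h=h\Phi^{h-1}e_a\partial_a\Phi$ shows that $h$ divides $\alpha_ac_\alpha$. Hence $2^t$ divides $c_\alpha$, and the term again vanishes. So (A.3) becomes
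$$c_0(e_1\cdots e_k)^N=0,\qquad c_0=(hk)!/(h!)^k.$$

*Conclusion.* The exponent of two in $c_0$ is $k\sigma(h)-\sigma(hk)\le v$. Therefore $2^v(e_1\cdots e_k)^N=0$. Cap this equation with the fundamental class of $X$, and push forward to $(\mathbb{RP}^\infty)^{\wedge k}$. The result is $2^vz_t\wedge\dots\wedge z_t=0$, contrary to Lemma A.1. ∎

### A.4 Proof of Theorem 4

The proof is a second moment argument, and we first bound the density ratio that it requires. Let $\|\cdot\|$ denote the operator norm of a matrix. For a $k\times k$ matrix $Q$ with $\|Q\|<1$, put
$$C_Q=\begin{pmatrix}I&Q\\Q^\top&I\end{pmatrix}.$$
Consider pairs $(X,X')$ of $T\times k$ matrices whose joined rows are independent $N(0,C_Q)$ vectors. Let $\Lambda_Q(X,X')$ be their density relative to the case $Q=0$.

For positive definite $B$, let $\mu_B$ be the law of $\sqrt T\,UB^{1/2}$, where $U$ is a uniform $T\times k$ frame. This is the conditional law of a standard Gaussian $X$ given $X^\top X/T=B$. Consequently,
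$$\kappa_Q(B,B')=\iint\Lambda_Q\,d\mu_B\,d\mu_{B'}$$
is the joint density of $(X^\top X/T,\,X'^\top X'/T)$ relative to the product of its marginals.

**Lemma A.2.** *Let $0<\eta\le1$, $T\ge\max(8,2k)$ and $\mathcal B=\{B=B^\top:T\|B-I\|_F^2\le2\eta\}$. For $B,B'\in\mathcal B$,*
$$\kappa_Q(B,B')\le\omega\det(I-Q^\top Q)^{-(k+1)/4},\qquad\omega=\exp(2\eta)\left(\frac{1+\sqrt{2\eta/T}}{1-k/T}\right)^{k(k+1)/4}.\tag{A.4}$$
*If also $\|Q\|\le1/2$, then for a constant $b_k$ depending only on $k$,*
$$\kappa_Q(B,B')\le1+\eta\|Q\|^2+b_k\|Q\|^4.\tag{A.5}$$

*Proof.* *Step 1: a scalar inequality.* For $\nu>0$ and $\theta\ge0$, let
$$G(\nu,\theta)=\max_{0\le u<1}\{\theta u+(\nu/2)\log(1-u^2)\}.$$
The maximizer solves $\nu u=\theta(1-u^2)$ and equals $\partial_\theta G$. Let $V$ be one coordinate of a uniform unit vector in $\mathbb R^d$, where $d\ge2$, and put $g(\theta)=\log\mathbb E\exp(\theta V)$. Under the exponentially tilted law, integration by parts gives $(d-1)\mathbb E_\theta V=\theta\,\mathbb E_\theta(1-V^2)$. Jensen's inequality then gives $(d-1)g'\le\theta(1-g'^2)$, so $g'\le\partial_\theta G(d-1,\theta)$. This is a Bessel ratio bound of the type in Amos (1974). Integrating,
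$$\log\mathbb E\exp(\theta V)\le G(d-1,\theta).\tag{A.6}$$

*Step 2: the case $B=B'=I$.* By orthogonal invariance, take $Q=\mathrm{diag}(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k\ge0$. Put $\theta_a=Ts_a/(1-s_a^2)$. For independent uniform frames $U,U'$ with columns $U_a,U_a'$,
$$\kappa_Q(I,I)=\exp\Big\{-\sum_aG(T,\theta_a)\Big\}\;\mathbb E\exp\Big(\sum_a\theta_aU_a^\top U_a'\Big).$$
We integrate one column at a time, as in Hoff (2009). Given $U$ and $U_1',\dots,U_{a-1}'$, the vector $U_a'$ is uniform on the unit sphere of a subspace of dimension $T-a+1$. The projection of $U_a$ onto that subspace has length at most one. By (A.6),
$$\log\kappa_Q(I,I)\le\sum_a\{G(T-a,\theta_a)-G(T,\theta_a)\}\le-\sum_a\frac a2\log(1-u_a^2),$$
where $u_a$ attains $G(T-a,\theta_a)$. The equation for the maximizer gives $u_a\ge s_a$ and $1-u_a^2\ge(1-k/T)(1-s_a^2)$. Since $-\log(1-s_a^2)$ is nonincreasing in $a$, Chebyshev's sum inequality yields
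$$\kappa_Q(I,I)\le(1-k/T)^{-k(k+1)/4}\det(I-Q^\top Q)^{-(k+1)/4}.\tag{A.7}$$

*Step 3: general $B,B'$.* The upper right block of $C_Q^{-1}$ is $-\Psi(Q)$, where $\Psi(Q)=Q(I-Q^\top Q)^{-1}$. The map $\Psi$ acts on singular values by $s\mapsto s/(1-s^2)$, so it is a bijection from $\{\|Q\|<1\}$ onto $\mathbb R^{k\times k}$. Define $\tilde Q$, $D$ and $P$ by
$$\Psi(\tilde Q)=B^{1/2}\Psi(Q)B'^{1/2},\qquad D=\mathrm{diag}(B^{1/2},B'^{1/2}),\qquad P=DC_Q^{-1}D.$$
Then $P-C_{\tilde Q}^{-1}$ is block diagonal. Both $W=(U,U')^\top(U,U')$ and $C_{\tilde Q}$ have identity diagonal blocks, so
$$\mathrm{tr}\{(P-C_{\tilde Q}^{-1})W\}=\mathrm{tr}(PC_{\tilde Q})-2k.$$
Let $\varphi(A)=\mathrm{tr}A-2k-\log\det A$, which is nonnegative for $2k\times2k$ matrices with positive eigenvalues. Substitution in the Gaussian densities gives
$$\frac2T\log\frac{\Lambda_Q(\sqrt TUB^{1/2},\sqrt TU'B'^{1/2})}{\Lambda_{\tilde Q}(\sqrt TU,\sqrt TU')}=\varphi(D^2)-\varphi(PC_{\tilde Q})\le\frac{4\eta}T.$$
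The last step uses $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Hence $\kappa_Q(B,B')\le\exp(2\eta)\kappa_{\tilde Q}(I,I)$.

Put $\lambda=1+\sqrt{2\eta/T}$. The ordered singular values of $\tilde Q$ and $Q$ satisfy $\tilde s_a/(1-\tilde s_a^2)\le\lambda s_a/(1-s_a^2)$. Treating $\tilde s_a\le s_a$ and $\tilde s_a>s_a$ separately gives $(1-\tilde s_a^2)^{-1}\le\lambda(1-s_a^2)^{-1}$. Applying (A.7) to $\tilde Q$ proves (A.4).

*Step 4: small $Q$.* Let $H_j$ be the normalized Hermite tensors on $\mathbb R^{Tk}$, so that $H_0=1$ and $H_2(x)=(x\otimes x-I)/\sqrt2$. Mehler's formula is
$$\Lambda_Q(X,X')=\sum_{j\ge0}\big\langle H_j(X),(I_T\otimes Q)^{\otimes j}H_j(X')\big\rangle.$$
The sum of the absolute values is at most $\{\Lambda_{\|Q\|I}(X,X)\Lambda_{\|Q\|I}(X',X')\}^{1/2}$, which is bounded on compact sets. We may therefore integrate term by term. With $h_j(B)$ the Euclidean norm of $\int H_j\,d\mu_B$,
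$$\kappa_Q(B,B')\le\sum_j\|Q\|^jh_j(B)h_j(B').$$
The odd terms vanish by symmetry, and $h_2(B)^2=T\|B-I\|_F^2/2\le\eta$. Moreover, $\sum_j2^{-j}h_j(B)^2=\kappa_{I/2}(B,B)$, which by (A.4) is bounded in terms of $k$ alone. The Cauchy–Schwarz inequality now bounds the sum over $j\ge4$ by $b_k\|Q\|^4$. ∎

*Proof of Theorem 4.* By discarding coordinates, assume $p=\lceil(1+\epsilon)(k+1)n/2\rceil$. In particular, $p\ge n$. Choose $0<\rho\le1/2$ with $b_k\rho^2\le1/8$. Then choose $0<\eta\le1/8$ and $T_0\ge\max(8,2k)$ such that, for $T\ge T_0$,
$$(1-2\eta)^{k^2/2}>1-\delta,\qquad\omega\le(1-\rho^2)^{-\epsilon/4}.$$

Let $Z_\zeta$ be the uniform measure of the set of frames satisfying $\|\Gamma^\top S_i\Gamma-B_i\|_F\le\zeta$ for all $i$. Take $\zeta>0$ small enough that these balls lie in $\mathcal B$. For two frames $\Gamma,\Gamma'$, the rows of $(Y_i\Gamma,Y_i\Gamma')$ have covariance $C_Q$, where $Q=\Gamma^\top\Gamma'$. Independence across subjects gives
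$$\frac{\mathbb EZ_\zeta^2}{(\mathbb EZ_\zeta)^2}\le\mathbb E\sup_{B,B'\in\mathcal B}\kappa_Q(B,B')^n,\tag{A.8}$$
where $\Gamma$ and $\Gamma'$ are independent and uniform. For $p\ge2k$, the matrix $Q$ has density $c_p\det(I-Q^\top Q)^{(p-2k-1)/2}$ on $\{\|Q\|<1\}$ (Eaton, 1989, Chapter 7), and $c_p\sim(p/2\pi)^{k^2/2}$.

By (A.4), for large $n$ the region $\|Q\|>\rho$ contributes to the right side of (A.8) at most
$$2^{k^2}c_p\,\omega^n(1-\rho^2)^{\epsilon n/2-k-1/2}\le2^{k^2}c_p(1-\rho^2)^{\epsilon n/4-k-1/2},$$
which tends to zero.

On the region $\|Q\|\le\rho$, inequality (A.5) bounds the integrand by
$$\exp(p\eta\|Q\|_F^2+pb_k\|Q\|^4)\le\exp(p\|Q\|_F^2/4),$$
while the density is at most $c_p\exp\{-(p-2k-1)\|Q\|_F^2/2\}$. Rescale $Q$ by $\sqrt p$ and apply dominated convergence to the first of these bounds. The contribution of this region is at most $(1-2\eta)^{-k^2/2}+o(1)$.

These estimates do not depend on $T$, $\zeta$ or the $B_i$. So there is an $n_0$ such that, for $n\ge n_0$,
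$$\mathbb P(Z_\zeta>0)\ge\frac{(\mathbb EZ_\zeta)^2}{\mathbb EZ_\zeta^2}\ge1-\delta.$$
The events $\{Z_\zeta>0\}$ decrease as $\zeta\downarrow0$. On their intersection, compactness of the set of frames yields an exact solution. ∎

### A.5 Proof of Proposition 1

Let $k=\lceil\tau\rceil$, so that $k-1<\tau<k$. Theorem 3 gives $K^*(n,p)\ge k$ for large $n$. Since $p/r\to\tau$, Theorem 1(i) gives the reverse inequality. This proves (i).

For (ii), we have $K(S)\ge K^*(n,p)=k$. Theorem 2(i), applied with $k+1$, gives $K(S)\le k$ almost surely for large $n$.

For (iii), let $j\ge1$. If $j+1<\tau$, apply Theorem 4 with $B_i=I_j$, which is (3) with zero coefficients. As $\delta$ is arbitrary, $\mathbb P(K_{\rm fit}\ge j)\to1$. If $j+1>\tau$, Theorem 2(ii) gives $K_{\rm fit}<j$ almost surely for large $n$. ∎
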